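# Iterated linear programming for the Team-maxmin equilibrium: tight bounds on initializations and restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

`IteratedLP` is a heuristic for the Team-maxmin equilibrium in which teammates take turns re-optimizing their strategies by linear programming. Basilico, Celli, De Nittis and Gatti, who proposed it, left open how its worst-case approximation factor depends on the initialization. We answer this for games with $n\ge3$ players, $m$ actions each, and nonnegative payoffs. We give the exact factor of every payoff-independent initialization; the best is $m^{-(n-2)}$. We then determine what restarts can add. For fixed $n$, and $R\to\infty$ with $\ln R=o(m)$, running $R$ uniformly random restarts achieves with high probability the factor
$$(1-o(1))\left(\frac{\ln R}{(n-2)m}\right)^{n-2}.$$
This is optimal, constant included, among all adaptive methods that see the game only through the values and optimal strategies of $R$ such linear programs. Finally, with three players, a fixed large $m$ and exact arithmetic, it is undecidable whether the run from the uniform initialization reaches the equilibrium or stays within $\epsilon$ of its guaranteed factor $1/m$. This holds even in games whose equilibrium can be found by one linear program.

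## Introduction

When an equilibrium is hard to compute, a common remedy is to optimize one player at a time and to restart when progress ends. The quality of the result then depends on where the runs start and on how many there are.

We study this dependence for the Team-maxmin equilibrium (von Stengel and Koller 1997), in which players with a common payoff randomize independently against one adversary. Computing its value is NP-hard with three players (Borgs et al. 2010), although additive approximations can be found in quasi-polynomial time (Hansen et al. 2008). Basilico et al. (2017) introduced `IteratedLP`, which gave the best solutions among the heuristics they tested. They placed its worst-case factor from the uniform initialization between $m^{-(n-1)}$ and $m^{-(n-2)}$, showed that the factor is zero from a pure initialization, and asked about the other cases. Later work has treated extensive-form games (Celli and Gatti 2018), incremental strategy generation (Zhang and An 2020), and Nash equilibria of team games (Anagnostides et al. 2023). We know of no later bound on initializations or restarts.

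Block-coordinate methods are known to stall on nonsmooth convex problems (see Werner and Průša 2019). Boche, Pohl and Poor (2025) give functions for which a single coordinate step is not computable, whereas every step here is a rational linear program. The closest undecidability result that we know for games concerns the continuous-time replicator dynamics (Andrade, Frongillo and Piliouras 2022).

**Original contributions** First, we find the exact factor of every payoff-independent initialization, and we show that starting from the strategy reconstructed from the correlated solution gains almost nothing in the worst case. Second, we prove matching bounds for restarts. The impossibility result covers every method that sees only the values and optimal strategies of the single-teammate linear programs. For fixed $n$, polynomially many such programs improve the factor by only $O(\log^{n-2}m)$, and a constant factor requires $2^{\Omega(m)}$ of them. Third, we show that the outcome of an exact run cannot be predicted, already with three players. All proofs are in the Appendices.

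## Preliminaries

There are $n\ge3$ players with $m\ge2$ actions each. The first $t=n-1$ form the team, and we write $d=n-2$. When the team plays $a=(a_1,\dots,a_t)$ and the adversary plays $b$, the team receives $U(a,b)\ge0$. Dividing by a constant brings the payoffs into $[0,1]$ and affects none of our results, so we leave the examples unnormalized.

A team profile $s=(s_1,\dots,s_t)$ consists of independent mixed strategies. Its *value* is $f(s)=\min_bU(s,b)$. The Team-maxmin value is $v^*=\max_sf(s)$, which we assume positive, and we call any maximizer a Team-maxmin equilibrium. If the team may instead use any distribution over joint actions, an optimal one is a Correlated-team maxmin equilibrium.

Once $s_{-i}$ is fixed, the best strategy for teammate $i$ solves the linear program
$$\mathrm{LP}(i,s_{-i}):\qquad \max_x f(x,s_{-i}).$$
`IteratedLP` starts from a profile $\hat s$. In each iteration it solves this program for every teammate, and a teammate with the largest optimal value adopts her solution. Ties between teammates are broken by any rule that does not inspect the payoffs. The run stops when no program improves on the current value. Programs are solved exactly, and there is no timeout.

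The values never decrease, so they have a limit $f_\infty$. The *factor* achieved by the run is $f_\infty/v^*$. The *worst-case factor* of an initialization is the infimum of this ratio over all games.

## Single initializations

The worst-case factor depends only on the smallest probability in each starting strategy.

**Theorem 1.** *Let $\hat s$ be a fixed initialization and let $\mu_j=\min_a\hat s_j(a)$. The worst-case factor of `IteratedLP` is exactly*
$$\rho(\hat s)=\max_i\prod_{j\ne i}\mu_j .$$

Thus $\rho(\hat s)\le m^{-(n-2)}$, with equality exactly when at most one teammate starts from a non-uniform strategy. The factor is zero exactly when at least two teammates start without full support. The guarantee is earned in the first iteration. In the matching games every linear program has a unique solution, so a better choice among optimal solutions cannot help.

A natural payoff-dependent start is the *reconstruction* of Basilico et al. (2017). It takes a Correlated-team maxmin equilibrium, gives one teammate her marginal, and lets the others play uniformly on the supports of theirs. Their Theorem 3 states that this secures at least $m^{-(n-2)}$ times the correlated value, which is at least $v^*$. Improving this profile by `IteratedLP` adds almost nothing to the guarantee.

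**Theorem 2.** *When `IteratedLP` starts from the reconstruction, its worst-case factor lies between $m^{-(n-2)}$ and $(1+1/m)\,m^{-(n-2)}$.*

## Restarts

In a *uniformly random restart*, each teammate's starting strategy is drawn independently from the uniform distribution on her simplex.

**Theorem 3.** *In every game and for every $R\ge2$, the best of $R$ uniformly random restarts achieves, with probability at least $1-1/R$, a factor of at least*
$$\left(1-\Big(\frac{\ln R}{R}\Big)^{\frac1{(n-2)(m-1)}}\right)^{n-2}.$$
*One linear program per restart suffices.*

This procedure discards what it learns from each run. One could instead perturb good solutions, change the update order, or accept worsening moves. The next definition allows all of these.

**Definition 1.** A *$Q$-query method* is a randomized algorithm that knows $n$ and $m$ and makes at most $Q$ adaptive queries $(i,s_{-i})$. Each query is answered with the optimal value and an optimal strategy of $\mathrm{LP}(i,s_{-i})$. The method has no other access to the payoffs, and it outputs an arbitrary profile.

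By *$R$ adaptive restarts* we mean the best of $R$ complete runs of `IteratedLP`, whose initializations may depend on random coins and on all earlier answers.

**Theorem 4.** *Let $1\le k\le m-1$ and $0<\delta<1$. For every $Q$-query method there is a game in which, with probability at least $1-\delta$, it achieves a factor of at most*
$$2\left(\frac{Q+1}{\delta}\right)^{1/k}\left(\frac{k}{m-1}\right)^{n-2}.$$
*The same holds for $R$ adaptive restarts, with $Q=n^2R$.*

Take $k=\lceil\ln(2Q+2)/(n-2)\rceil$. If $k\le m-1$, then in some game the factor is at most $2(ek/(m-1))^{n-2}$ with probability at least $1/2$. For fixed $n$, polynomially many queries therefore give only $O((\log m/m)^{n-2})$, and a constant factor requires $2^{\Omega(m)}$ queries.

A finer construction removes the remaining gap of $e$ per teammate. This is our main result.

**Theorem 5.** *Fix $n\ge3$. Let $m\to\infty$ and $R\to\infty$ with $\ln R=o(m)$, and put*
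$$\rho_R=\left(\frac{\ln R}{(n-2)m}\right)^{n-2}.$$

1. *In every game, $R$ uniformly random restarts achieve a factor of at least $(1-o(1))\rho_R$ with probability $1-o(1)$.*
2. *For every $R$-query method there is a game in which it achieves a factor of at most $(1+o(1))\rho_R$ with probability $1-o(1)$. The same holds for $R$ adaptive restarts.*

In this range, independent random starts with one linear program each are asymptotically optimal. Neither adaptivity nor running to convergence improves the worst case.

The hard games give each teammate an exit action with a small, safe payoff, and they hide the good profile among the other actions. Unless a query is already close to the hidden profile, its linear program recommends the exit and reveals nothing else.

## Predicting the outcome of a run

One may still hope to recognize the good initializations of a given game. We show that this is impossible even in a class of easy games.

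Call a three-player game *separable* if $U(a_1,a_2,b)=U_1(a_1,b)+U_2(a_2,b)$. In such a game $f$ is concave and piecewise linear. Correlation gives the team no advantage, and one linear program finds a Team-maxmin equilibrium. For $0<\epsilon<1/2$, consider two outcomes of `IteratedLP`:

- **Success:** the run stops after finitely many iterations at a Team-maxmin equilibrium.
- **Failure:** the value never exceeds $(1/m+\epsilon)v^*$.

**Theorem 6.** *There is $m_0$ such that the following holds for every fixed $m\ge m_0$ and rational $\epsilon\in(0,1/2)$. No algorithm distinguishes Success from Failure for the uniform initialization, given a separable game with $m$ actions per player and rational payoffs. The problem is also undecidable for one fixed separable game, when the input is a rational initialization whose strategies are within $\ell_1$-distance $\epsilon$ of uniform.*

The threshold $1/m$ is tight, since Theorem 1 guarantees that factor from the uniform initialization. It also follows that no computable timeout is long enough for all successful runs.

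The last theorem gives a version for finite runs and shows how irregular the limit can be.

**Theorem 7.** *Consider separable games with rational payoffs and the uniform initialization.*

1. *If $m$ is part of the input and $\epsilon=1/m^2$, distinguishing Success from Failure is PSPACE-hard. This holds even if the run is finite and every update raises the value by at least $2^{-p}$, with $p$ polynomial in the input size.*
2. *There is a game in which $f_\infty$ is not a computable real number, although $v^*$ is rational.*

## Conclusions

We determined the worst-case factor of every payoff-independent initialization of `IteratedLP`. For fixed $n$ and a growing but subexponential number of restarts, we also determined the optimal factor, which uniformly random restarts attain.

The impossibility results for restarts do not cover methods that read the payoff table or use dual solutions. The hard games have small values and non-binary payoffs, so they do not conflict with the good performance reported on random games. The case of binary payoffs remains open, as does the exact trade-off when $\ln R=\Theta(m)$.

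## References

- Anagnostides, I.; Kalogiannis, F.; Panageas, I.; Vlatakis-Gkaragkounis, E.-V.; and McAleer, S. 2023. Algorithms and complexity for computing Nash equilibria in adversarial team games. arXiv:2301.02129.
- Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2022. No-regret learning in games is Turing complete. arXiv:2202.11871.
- Basilico, N.; Celli, A.; De Nittis, G.; and Gatti, N. 2017. Team-maxmin equilibrium: efficiency bounds and algorithms. *AAAI*. arXiv:1611.06134.
- Blum, A., and Kalai, A. 1999. Universal portfolios with and without transaction costs. *Machine Learning* 35.
- Boche, H.; Pohl, V.; and Poor, H. V. 2025. Iterative optimization of multidimensional functions on Turing machines under performance guarantees. arXiv:2501.13038.
- Borgs, C.; Chayes, J.; Immorlica, N.; Kalai, A. T.; Mirrokni, V.; and Papadimitriou, C. 2010. The myth of the folk theorem. *Games and Economic Behavior* 70.
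- Celli, A., and Gatti, N. 2018. Computational results for extensive-form adversarial team games. *AAAI*. arXiv:1711.06930.
- Hansen, K. A.; Hansen, T. D.; Miltersen, P. B.; and Sørensen, T. B. 2008. Approximability and parameterized complexity of minmax values. *WINE*. arXiv:0806.4344.
- Hempel, A. B.; Goulart, P. J.; and Lygeros, J. 2013. Every continuous piecewise affine function can be obtained by solving a parametric linear program. *European Control Conference*.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Siegelmann, H. T., and Sontag, E. D. 1995. On the computational power of neural nets. *JCSS* 50.
- Sipser, M. 1988. Expanders, randomness, or time versus space. *JCSS* 36.
- Specker, E. 1949. Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic* 14.
- von Stengel, B., and Koller, D. 1997. Team-maxmin equilibria. *Games and Economic Behavior* 21.
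- Werner, T., and Průša, D. 2019. Relative interior rule in block-coordinate minimization. arXiv:1910.09488.
- Zhang, Y., and An, B. 2020. Converging to team-maxmin equilibria in zero-sum multiplayer games. *ICML*.

# Appendices

## Proofs of the Theorems

We write $[k]=\{1,\dots,k\}$ and let $s^*$ be a Team-maxmin equilibrium. If $s_j\ge c_js_j^*$ coordinatewise for all $j\ne i$, then nonnegativity of the payoffs gives
$$f(s_i^*,s_{-i})\ge v^*\prod_{j\ne i}c_j. \tag{1}$$

### Theorem 1

*Guarantee.* We have $\hat s_j\ge\mu_js_j^*$. By (1), the first iteration reaches a value of at least $\rho v^*$, where $\rho=\rho(\hat s)$.

*A game in which no teammate moves.* We add a bonus to a weighted version of the matching game in Theorem 2 of Basilico et al. (2017). Put $\pi=\prod_j\mu_j$ and $\pi_i=\prod_{j\ne i}\mu_j$. Choose $\kappa>0$ with $\kappa+\pi>\rho$. For each $j$, choose an action $a_j^*$ with $\hat s_j(a_j^*)=\mu_j$, and a map $\varphi_j$ from the adversary's actions onto the support of $\hat s_j$. Define
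$$U(a,b)=\mathbf 1[a=a^*]+\kappa\prod_j\frac{\mathbf 1[a_j=\varphi_j(b)]}{\hat s_j(\varphi_j(b))}. \tag{2}$$
Then $v^*\ge1$ and $f(\hat s)=\kappa+\pi$.

Let teammate $i$ switch to $x\ne\hat s_i$, and let $\lambda$ be the minimum of $x(a)/\hat s_i(a)$ over the support of $\hat s_i$. Then $\lambda<1$. The vector $x-\lambda\hat s_i$ is nonnegative and has mass $1-\lambda$, so $x(a_i^*)\le\lambda\mu_i+1-\lambda$. Hence
$$f(x,\hat s_{-i})=\kappa\lambda+\pi_ix(a_i^*)\le\lambda(\kappa+\pi)+(1-\lambda)\pi_i<\kappa+\pi .$$
The run stops at $\hat s$ with a factor of at most $\kappa+\pi$. As $\pi\le\rho$, we can let $\kappa+\pi$ decrease to $\rho$. $\square$

### Theorem 2

The guarantee follows from the cited bound on the reconstruction, because values never decrease.

For the other direction, use (2) with $\hat s$ uniform, $\varphi_j(b)=b$, $\kappa=(1+\epsilon)m^{-d}$, and an $a^*$ whose coordinates are not all equal. Against a uniform adversary, each joint action $(b,\dots,b)$ earns $1+\epsilon$, the joint action $a^*$ earns $1$, and all others earn $0$.

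A distribution $p$ on the joint actions $(b,\dots,b)$ guarantees $(1+\epsilon)m\min_bp(b)$. The uniform distribution on them is therefore the unique Correlated-team maxmin equilibrium. Its reconstruction is $\hat s$, whichever teammate keeps her marginal. The run stops there with value $(1+\epsilon+1/m)m^{-d}$, while $v^*\ge1$. Let $\epsilon\to0$. $\square$

### Theorem 3

We use a volume argument familiar from universal portfolios (Blum and Kalai 1999). The strategies $x$ with $x\ge cs_j^*$ form a copy of the simplex scaled by $1-c$. They occupy a fraction $(1-c)^{m-1}$ of its volume.

Choose $c$ with $(1-c)^{d(m-1)}=\ln R/R$. A restart then satisfies $\hat s_j\ge cs_j^*$ for all $j\ne1$ with probability $\ln R/R$. In that event, (1) shows that $\mathrm{LP}(1,\hat s_{-1})$ has value at least $c^dv^*$. The probability that this never happens is $(1-\ln R/R)^R\le1/R$. $\square$

### Games with an exit

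Theorems 4 and 5 use the following family. Each teammate has the *exit* action $0$ and the actions in $[M]$, where $M=m-1$.

Fix $k\le M$, numbers $0<\theta_0<\dots<\theta_t$, and a tuple $(\sigma_1(b),\dots,\sigma_t(b))\in[k]^t$ for each adversary action $b$. The *hidden data* are, for each teammate $j$, an injection $\alpha_j:[k]\to[M]$ and a positive probability vector $w_j$ on $[k]$.

If exactly $\nu\ge1$ teammates exit, the payoff is $\theta_\nu$. If none exits, it is
$$U(a,b)=\prod_j\frac{\mathbf 1[a_j=\alpha_j(\sigma_j(b))]}{w_j(\sigma_j(b))}.$$
If each teammate $j$ plays $\alpha_j(l)$ with probability $w_j(l)$, the team earns $1$ against every $b$. Thus $v^*\ge1$.

Let $\bar s_j$ be $s_j$ conditioned on not exiting, taken uniform on $[M]$ if $s_j(0)=1$. Call $\bar s_j(\alpha_j(l))/w_j(l)$, for $l\in[k]$, the *ratios* of teammate $j$. Put
$$g(\bar s)=\min_b\prod_j\frac{\bar s_j(\alpha_j(\sigma_j(b)))}{w_j(\sigma_j(b))}.$$
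A query $(i,s_{-i})$ is *lucky* if $g(\bar x,\bar s_{-i})>\theta_0$ for some distribution $\bar x$ on $[M]$.

**Lemma 1.** *Draw the hidden data at random. Let $B$ be an event such that, for every fixed query, the probability that it is lucky and $B$ does not occur is at most $p$. Then for every $Q$-query method there is a game in the family in which its factor exceeds $\theta_t$ with probability at most $\Pr[B]+(Q+1)p$. The same holds for $R$ adaptive restarts, with $Q=n^2R$.*

*Proof.* Fix a query, and let $\nu$ be the random number of teammates other than $i$ who exit. Then
$$f(x,s_{-i})=x(0)\,\mathbb E[\theta_{\nu+1}]+(1-x(0))\Big(\mathbb E\big[\theta_\nu\mathbf 1[\nu\ge1]\big]+\Pr[\nu=0]\,g(\bar x,\bar s_{-i})\Big).$$
If the query is not lucky, the last bracket is at most $\mathbb E[\theta_\nu]<\mathbb E[\theta_{\nu+1}]$. Exiting is then the unique optimal strategy, and its value $\mathbb E[\theta_{\nu+1}]\le\theta_t$ does not depend on the hidden data.

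Fix the method's coins, and run it with every query answered by this strategy and value. Treat its output $s$ as one more query $(1,s_{-1})$. This gives at most $Q+1$ queries, none of which depends on the hidden data.

With probability at least $1-\Pr[B]-(Q+1)p$, none of them is lucky. In that case the true execution coincides with this one, and $f(s)\le\theta_t\le\theta_tv^*$. Averaging over the coins, we obtain one choice of hidden data for which the bound holds.

Now consider `IteratedLP` under these answers. A teammate gains strictly by moving exactly when she does not yet exit with certainty. Each run therefore ends after at most $t$ updates and $t(t+1)\le n^2$ queries, and the same argument applies. $\square$

We also use Maclaurin's inequality in the following form. If $\alpha:[k]\to[M]$ is a uniformly random injection, $x$ is a distribution on $[M]$, and $I\subseteq[k]$, then
$$\mathbb E\prod_{l\in I}x(\alpha(l))\le M^{-|I|}. \tag{3}$$

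### Theorem 4

Let every $w_j$ be uniform, and let the $\alpha_j$ be independent and uniformly random. Choose the tuples $\sigma(b)$ to include $(l,\dots,l)$ for every $l\in[k]$. Set
$$\theta_0=\Big(\frac{Q+1}{\delta}\Big)^{1/k}\Big(\frac kM\Big)^d,\qquad\theta_t=2\theta_0 .$$
A minimum is at most a geometric mean. Also, $\prod_lk\bar x(\alpha_i(l))\le1$ by the AM–GM inequality. Hence, for every $\bar x$,
$$g(\bar x,\bar s_{-i})^k\le\prod_{j\ne i}\prod_{l\in[k]}k\,\bar s_j(\alpha_j(l)).$$
By (3), the right side has expectation at most $(k/M)^{kd}$. By Markov's inequality, a fixed query is lucky with probability at most $\delta/(Q+1)$. Apply Lemma 1 with $B$ empty. $\square$

### Theorem 5

Part 1 follows from Theorem 3, since
$$1-\exp\Big(-\frac{\ln R-\ln\ln R}{d(m-1)}\Big)\sim\frac{\ln R}{dm}.$$

For part 2, let $Q=n^2R$, so that $\ln Q\sim\ln R$. Put
$$q=\Big\lceil\frac{\ln Q}{d}+\sqrt{\ln Q}\Big\rceil,\qquad h=\Big\lceil2q\Big(\frac{2qt}{m}\Big)^{1/t}\Big\rceil,\qquad k=q+h.$$
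Then $q\sim(\ln R)/d$, $q=o(m)$ and $h=o(q)$. For large $m$ we have $k\le2q\le M$ and $m(h/k)^t\ge kt$.

*The adversary's actions.* We choose the tuples so that every product $H_1\times\dots\times H_t$ of $h$-element subsets of $[k]$ contains some $\sigma(b)$. This is the usual random construction of a disperser (Sipser 1988). If the $m$ tuples are independent and uniform, the probability that some product is missed is at most
$$2^{kt}\exp\big(-m(h/k)^t\big)\le(2/e)^{kt}<1.$$
Fix tuples that miss no product.

*The hidden data.* Draw all $\alpha_j$ and $w_j$ independently, with $\alpha_j$ a uniform injection and $w_j$ uniform on the simplex over $[k]$. Let $\eta=(h/k)^{1/4}=o(1)$. Let $B$ be the event that, for some $j$, the $h$ largest entries of $w_j$ sum to more than $\eta$.

This sum is at most $(h\sum_lw_j(l)^2)^{1/2}$, and $\mathbb E\sum_lw_j(l)^2=2/(k+1)$. Its expectation is thus at most $\sqrt2\,\eta^2$, and Markov's inequality gives $\Pr[B]\le2t\eta=o(1)$.

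*The teammate who moves.* Fix a query $(i,s_{-i})$ and suppose that $B$ does not occur. For every $\bar x$, at least $h$ ratios of teammate $i$ are at most $1/(1-\eta)$. Otherwise the indices with a larger ratio would have $w_i$-weight at least $1-\eta$, and $\bar x$ would have mass greater than $1$.

For $j\ne i$, let $r_j$ be the $h$-th smallest ratio of teammate $j$. Some tuple $\sigma(b)$ selects one of the $h$ smallest ratios of every teammate. Consequently
$$\max_{\bar x}g(\bar x,\bar s_{-i})\le\frac1{1-\eta}\prod_{j\ne i}r_j. \tag{4}$$

*The other teammates.* Here we do not condition on $B$. If $r_j\ge r>0$, some $q$-element set $I$ satisfies $w_j(l)\le\bar s_j(\alpha_j(l))/r$ for all $l\in I$.

Any $q$ coordinates of $w_j$ have a Dirichlet density bounded by $(k-1)!/(h-1)!\le k!/h!$. Given $\alpha_j$, the event for a fixed $I$ therefore has probability at most $(k!/h!)\prod_{l\in I}\big(\bar s_j(\alpha_j(l))/r\big)$. By (3) and a union bound over $I$,
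$$\Pr[r_j\ge r]\le\binom kh\frac{k!}{h!}(rM)^{-q}=\Big(\frac{\beta}{rM}\Big)^q,\qquad\text{where }\beta^q=\binom kh^2q!\,.$$
Since $h=o(k)$, we have $\binom kh^{2/q}\to1$. Stirling's formula then gives $e\beta\sim q$.

The variables $Y_j=r_jM/\beta$ are independent and satisfy $\Pr[Y_j\ge y]\le y^{-q}$. Hence
$$\mathbb E\,Y_j^{q-1}\le1+\int_1^\infty(q-1)y^{-2}\,\mathrm dy=q,$$
and Markov's inequality gives
$$\Pr\Big[\prod_{j\ne i}Y_j>e^d\Big]\le q^de^{-d(q-1)}=:p. \tag{5}$$

*Conclusion.* Set $\theta_0=(e\beta/M)^d/(1-\eta)$ and $\theta_t=(1+\eta)\theta_0$, so that $\theta_t\sim\rho_R$. By (4) and (5), Lemma 1 applies with this $p$. Finally,
$$(Q+1)p=O\big(q^de^{-d\sqrt{\ln Q}}\big)=o(1).\qquad\square$$

### Simulating a program

Theorems 6 and 7 use two known ideas: piecewise-linear maps can simulate machines (Siegelmann and Sontag 1995), and such maps arise as solutions of parametric linear programs (Hempel, Goulart and Lygeros 2013). The additional step is to make both teammates follow such a map while increasing one concave objective.

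A *program* acts on $r$ nonnegative integer counters and a *weight* $P\ge0$. It is a finite list of rules. A rule $\omega$ is enabled when the counters in a set $I_\omega$ are zero and those in a set $J_\omega$ are positive. It adds $\delta_{\omega,i}\in\{-1,0,1,2\}$ to counter $i$ and multiplies the weight by a *gain* $\gamma_\omega\in\{0,\frac12,1,2\}$.

We consider only executions in which exactly one rule is enabled at each step and no counter becomes negative. Control states are stored in counters with values $0$ and $1$.

**Lemma 2.** *Every program has a threshold $m_0$, polynomial in its size, with the following property. Let $m\ge m_0$ and let $\eta\in(0,1/10]$ be rational. Consider an execution with rational initial weight $P_0>0$ whose weights satisfy $P_\tau\le\eta/m$ for all $\tau$. One can construct a separable game with nonnegative rational payoffs and $v^*=1-4\eta$ in which, from the uniform initialization:*

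- *(a) if $\sum_\tau P_\tau=\infty$, the run stops at a Team-maxmin equilibrium;*
- *(b) if $S=\sum_\tau P_\tau\le\eta$, then $f_\infty=1/m+\eta+S$.*

*The construction takes time polynomial in $m$, the program size, the initial counter values, and the bit lengths of $\eta$ and $P_0$. Alternatively, the game can be made independent of the initial configuration, with the starting strategies rational and within $\ell_1$-distance $2\eta$ of uniform.*

*Proof.*

*Encoding.* Represent counters $C_i$ and weight $P$ by $z=(P,X,Z)\in\mathbb R^N$, where $N=2r+1$ and
$$X_i=P\,2^{-C_i},\qquad Z_i=P\,\mathbf 1[C_i=0].$$
For each rule, define the linear maps
$$G_\omega(z)=\sum_{i\in I_\omega}(P-Z_i)+\sum_{i\in J_\omega}Z_i,$$
$$\Lambda_\omega(z)=\gamma_\omega\Big(P,\ \big(2^{-\delta_{\omega,i}}X_i\big)_i,\ \big(2^{1-\delta_{\omega,i}}X_i-P\big)_i\Big).$$
On an encoding, $G_\omega$ is zero for the enabled rule and at least $P$ for the others. Every coordinate of every $\Lambda_\omega$ is at most $6P$. For the enabled rule, the positive part of $\Lambda_\omega$ is the next encoding. The successive encodings therefore satisfy $z_{\tau+1}=\Psi(z_\tau)$, where
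$$\Psi_l(z)=\max\Big\{0,\ \max_\omega\big(\Lambda_{\omega,l}(z)-6G_\omega(z)\big)\Big\}.$$

Add a coordinate $c$ that accumulates the weights. Write $\xi=(c,z)$ and $\Phi(\xi)=(c+P,\Psi(z))$. The orbit $\xi_\tau=(c_\tau,z_\tau)$ of $\xi_0=(1/m,z_0)$ satisfies
$$c_{\tau+1}-c_\tau=P_\tau,\qquad\|\xi_{\tau+1}-\xi_\tau\|_\infty\le2P_\tau. \tag{6}$$

*A function with prescribed minimizers.* For $\xi,\zeta\in\mathbb R^{N+1}$, let $u=\max\{0,\max_l(\Phi_l(\zeta)-\xi_l)\}$ and
$$D(\xi,\zeta)=\sum_l(\xi_l-\zeta_l)+(N+2)u.$$
Then
$$D(\xi,\zeta)-D(\Phi(\zeta),\zeta)=u+\sum_l\big(\xi_l-\Phi_l(\zeta)+u\big).$$
All terms on the right are nonnegative, and they all vanish only when $\xi=\Phi(\zeta)$. So $\Phi(\zeta)$ is the unique minimizer of $D(\cdot,\zeta)$. Also, $D(\xi,\xi)=0$ whenever the $z$-part of $\xi$ is zero.

If the program has $E$ rules, $D$ is a maximum of $K=2+N(E+1)$ linear forms. Let $L$ bound the $\ell_1$-norm of the coefficients of each form. Put $\lambda=\eta/L$ and $m_0=2K+1$, and define the symmetric function
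$$F(\xi,\zeta)=\min\big\{c(\zeta)-\lambda D(\xi,\zeta),\ \ c(\xi)-\lambda D(\zeta,\xi)\big\}.$$

We claim that $\xi_{\tau+1}$ is the unique maximizer of $F(\cdot,\xi_\tau)$. It uniquely maximizes the first term. By (6),
$$\lambda\,\big|D(\xi_\tau,\xi_{\tau+1})-D(\xi_{\tau+1},\xi_\tau)\big|\le2\eta P_\tau\le c_{\tau+1}-c_\tau,$$
so at $\xi_{\tau+1}$ the second term is at least the first. This proves the claim. The maximum is
$$V_\tau=c_\tau-\lambda D(\xi_{\tau+1},\xi_\tau).$$

*The game.* Number each teammate's actions $0,\dots,m-1$. Given $p_1,\dots,p_N\in[0,1/(m-1)]$, assign to a strategy $x$ the point $\xi(x)\in[-1,1]^{N+1}$ with coordinates
$$c=x(0),\qquad z_l=x(l)-p_l(1-x(0))\quad(l\in[N]).$$
The actions beyond $N$ will be payoff-equivalent. As $m\ge2N+1$, we have $\sum_lp_l\le1/2$. Hence every point with $c\in[0,1]$, $z\ge0$ and $\|z\|_1\le(1-c)/2$ comes from some strategy. Since $\|z_\tau\|_1\le NP_\tau\le\eta$, this includes $\xi_\tau$ whenever $c_\tau\le1-2\eta$.

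With $p_l=(1-mz_{0,l})/(m-1)$, the uniform strategy is mapped to $\xi_0$. For the alternative version take $p_l=1/(m-1)$. Start from $x(0)=1/m$ and $x(l)=1/m+z_{0,l}$ for $l\in[N]$, spreading the remaining mass equally.

Let
$$f(x,y)=\eta+\min\{1-5\eta,\ F(\xi(x),\xi(y))\}.$$
This is a minimum of $2K+1\le m$ affine functions of $(x,y)$. They are nonnegative on all profiles, because $\lambda$ times each form has absolute value at most $\eta$. Give the adversary one action per function, repeating some to reach $m$ actions. The resulting game is separable and has value function $f$. When both teammates play action $0$ we have $F=1$, so $v^*=1-4\eta$.

*The run.* Both teammates start at $\xi_0$, and by the claim one of them moves to $\xi_1$. Suppose that they hold $\xi_{\tau-1}$ and $\xi_\tau$. The holder of $\xi_\tau$ is already playing optimally.

Assume that $\xi_{\tau+1}$ comes from a strategy. If $V_\tau\ge1-5\eta$, the other teammate's program has value $v^*$, and the run ends at an equilibrium. Otherwise she moves to $\xi_{\tau+1}$, with value $\eta+V_\tau$. This is a strict improvement unless $\xi_{\tau+1}=\xi_{\tau-1}$. In that case $P_{\tau-1}=P_\tau=0$, and the orbit is constant from then on.

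In case (a), all weights are positive and $c_\tau$ grows without bound in steps of at most $\eta$. So $c_T\in[1-4\eta,1-3\eta]$ for some $T$. All points up to $\xi_{T+1}$ come from strategies, and $V_T\ge c_T-\eta\ge1-5\eta$. The run thus ends at an equilibrium.

In case (b), $c_\tau\le1/m+\eta$ for all $\tau$. Every point of the orbit comes from a strategy, and $V_\tau\le1/m+2\eta<1-5\eta$. The orbit tends to $(1/m+S,0)$, where $D$ vanishes on the diagonal. Hence $f_\infty=\eta+1/m+S$. $\square$

For $0<\epsilon<1/2$, the choice $\eta=\epsilon/10$ gives $(1/m+2\eta)/(1-4\eta)\le1/m+\epsilon$. With this choice, case (a) is Success and case (b) is Failure.

### Theorem 6

There is a fixed two-counter machine whose halting problem, with the initial counter values as input, is undecidable (Minsky 1967). Write its instructions as rules of gain $1/2$. In the halting state, use a rule of gain $1$ that changes nothing. Take $P_0=\eta/(2m)$.

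If the machine halts, the weight is eventually a positive constant, and we are in case (a). Otherwise the weights sum to $2P_0\le\eta$, and we are in case (b). The two versions of Lemma 2 give the two statements. $\square$

### Theorem 7

*Part 1.* Deciding whether a deterministic Turing machine halts on a tape whose length is given in unary is PSPACE-complete. Use a $0/1$ counter for each pair (cell, symbol) and each pair (state, head position). The transitions become polynomially many rules of gain $1$. In the halting state, use a rule of gain $0$ that changes no counter.

Let $W$ be the number of configurations, and take $m=m_0$, $\eta=1/(10m^2)$ and $P_0=\eta/(mW)$. If the machine halts, the weights sum to at most $WP_0\le\eta$ and are eventually zero. The run is then a finite Failure. If the machine loops, the run is a Success.

Each coordinate of $z_\tau$ is $0$, $P_0/2$ or $P_0$, and $c_\tau-1/m$ is a multiple of $P_0$. All values in the run therefore have a common denominator of polynomial bit length. This gives the stated bound on every strict improvement.

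*Part 2.* We adapt the argument of Specker (1949). Let $H\subseteq\mathbb N$ be computably enumerable but not computable. Take a counter machine that starts with its data counters at zero, runs forever, and changes each counter by at most one per step. It visits a marked state exactly once for each $j\in H$, with $j$ in a counter $J$, and at no other time.

Add two counters $A$ and $B$, initially zero. Every step of the machine has gain $1/2$ and adds $1-\delta_J$ to $B$, where $\delta_J$ is its change to $J$. The weight is then $P_02^{-(B+J)}$.

At the marked state, insert two loops. The first moves $B$ into $A$ one unit at a time, with gain $2$. The second moves it back, with gain $1/2$. The rules that end the loops have gain $1$. During the loops for $j$, the weight rises to $P_02^{-j}$ and returns to its former value. These weights sum to at most $4P_02^{-j}$.

Thus $S\le2P_0+\sum_{j\ge0}4P_02^{-j}=10P_0$. With $P_0=\eta/(10m)$, Lemma 2 gives $f_\infty=1/m+\eta+S$.

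Suppose that $S$ were computable. Given $j$, we could run the program until the sum of the remaining weights is certified to be less than $P_02^{-j}$. Then $j\in H$ exactly when the marked state has already been visited with $J=j$. This would decide $H$, a contradiction. $\square$
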